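\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Reg}{Reg}

\title{Constrained Gradient Equilibrium:\\ A Sharp Threshold for Tractability under Local Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained gradient equilibrium (CGEQ) asks an online learner to stay in a convex set while its average gradient tends to zero. We determine when local feasibility of the adversary makes this possible for smooth, strongly convex losses. Suppose the learner is confined to the unit ball, the losses have condition number $\kappa$, and every window of $H$ losses is minimized within radius $r<1$. There is a sharp threshold at $r=2\sqrt\kappa/(\kappa+1)$. Up to it, lazy gradient descent achieves CGEQ. Beyond it, lazy gradient descent has an explicit positive error, and for no window length can a deterministic learner do better. Randomization restores CGEQ, but this takes windows of length $\Theta(d)$ and $e^{\Theta(d)}$ gradient evaluations per window in dimension $d$. It cannot be done in polynomial time if injective one-way functions exist. For arbitrary convex bodies we give a necessary and sufficient geometric condition for deterministic CGEQ. For general loss classes we reduce the long-window value of the game to a one-round formula.
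\end{abstract}

\tableofcontents

\section{Introduction}

An online learner that plays $x_t$ against the loss $\ell_t$ is in \emph{gradient equilibrium} (GEQ) \cite{AJT} if its gradients cancel in the long run:
\[
\frac{\|S_T\|}{T}\longrightarrow 0,\qquad S_T:=\sum_{t=1}^T\nabla\ell_t(x_t).
\]
Depending on the loss, this expresses unbiasedness, coverage or quantile calibration. Constrained GEQ (CGEQ) \cite{DGT} demands the same limit from actions that lie in a convex set $C\subseteq\R^d$.

Zhang, Zhang, Pang, Wen, Deng and Han \cite{Z} showed that a feasible solution in hindsight does not make CGEQ achievable. They proposed \emph{local feasibility}: every $H$ consecutive losses should have a stationary point of their sum in $C$. For convex losses on the line this suffices. In the plane they give a counterexample, but it has no margin, and the error it certifies is doubly exponentially small in $H$. Given a margin $\gamma$, they obtain CGEQ from any subroutine with regret at most $\gamma H$ on the directional derivatives $x\mapsto\ip{u}{\nabla\ell_t(x)}$.

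One might conclude that a margin and long windows are all that CGEQ needs. However, directional derivatives of convex losses are not convex, so the subroutine may not exist, and its failure would not by itself rule out other algorithms. The basic question therefore remains. \emph{If every window has its minimizer well inside $C$, can the learner reach equilibrium, and at what computational cost?}

We answer this question for smooth, strongly convex losses.
\begin{enumerate}
\item On the ball we compute the minimax error exactly, for every window length and every dimension $d\ge2$. It is zero up to an explicit threshold and positive beyond it, despite a fixed margin. Lazy gradient descent attains it without knowing any parameter (Theorem~\ref{thm:ball}).
\item For any class of such losses closed under adding linear functions, the long-window value of the game is given by a one-round formula (Theorem~\ref{thm:value}). As a consequence, no-regret learning of directional derivatives is \emph{necessary} for CGEQ. For the full class we obtain a geometric characterization on every convex body (Theorem~\ref{thm:cone}).
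\item The threshold is also the onset of a statistical--computational gap. Beyond it, a randomized learner can achieve CGEQ (Theorem~\ref{thm:rand}). But any improvement on the error of lazy gradient descent needs windows of length $\Omega(d)$, exponentially many gradient evaluations and, under a standard cryptographic assumption, superpolynomial time (Theorems~\ref{thm:query} and~\ref{thm:crypto}).
\end{enumerate}

The main obstacle in the lower bounds is that all overlapping windows must be exactly feasible, while the gradients stay bounded independently of $H$, $d$ and $T$. We overcome it with a purification lemma, which turns feasibility in expectation into exact feasibility on every window (Lemma~\ref{lem:pure}).

\subsection{Related work}

\paragraph{GEQ.}
The closest work is \cite{Z}, whose model we use. Besides the results above (its Propositions 4.2 and 4.3 and Theorem 4.4), it characterizes achievability through causal $H$-round policies and potentials on the space of windows. Those conditions are exact but hard to evaluate. Ding, Gibbs and Tibshirani \cite{DGT} analyze lazy gradient descent under a sufficient condition called inward flow. Liu, Dobriban and Orabona \cite{LDO} extend that analysis to other base learners for multi-level coverage.

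\paragraph{Blackwell approachability.}
Lee, Haghtalab, Jordan and Tibshirani \cite{LHJT} prove that GEQ is equivalent to approachability \cite{Bl}. They also show that constraints cost nothing if the gradients may be corrected by normal vectors. In their Section 3.1 they ask whether Blackwell's condition follows when each gradient field has a zero, and they remark that algorithms obtained by randomizing are generally intractable. Our results locate the point at which this implication fails for CGEQ, and prove intractability for all algorithms beyond that point. Our upper bounds use Blackwell's argument block by block, as in \cite{Z}.

\paragraph{Optimization and lower bounds.}
The threshold constant is known from a static problem. Zamani, Glineur and Hendrickx \cite[Theorem 5.1]{ZGH} show that if functions with condition number $\kappa$ are each minimized in the unit ball, then their sum is minimized within radius $(\kappa+1)/(2\sqrt\kappa)$. The positive side of our threshold rests on the same geometry. What is new is that no learning inside a window moves the threshold, short of exponential search. Window benchmarks also appear in online learning with long-term constraints \cite{Lia}, in response to the impossibility result of \cite{MTY}. We borrow hidden directions from oracle complexity \cite{NY}, a mistake-bound adversary from \cite{Lit}, and the use of list decoding to make an oracle explicit from \cite{DV}. The purification lemma uses error feedback in the spirit of sigma--delta quantization \cite{DD}.

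\subsection{Organization}
Section~\ref{sec:ball} sets up the model and presents the threshold on the ball. Section~\ref{sec:value} treats general sets and loss classes, and Section~\ref{sec:rand} treats randomized learners. All proofs are in Appendix~\ref{app}.

\section{A Sharp Threshold for CGEQ}\label{sec:ball}

Norms are Euclidean, $B$ is the closed unit ball, and $\Pi$ denotes projection. Fix $0<\mu<M$. Let $\cF$ be the set of $\mu$-strongly convex functions on $\R^d$ with $M$-Lipschitz gradient, and put
\[
\kappa=\frac M\mu,\qquad \sigma=\frac{M+\mu}2,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad r_\kappa=\sqrt{1-q^2}=\frac{2\sqrt\kappa}{\kappa+1}.
\]
Completing the square in \cite[Theorem 2.1.12]{Nes} gives, for all $f\in\cF$,
\begin{equation}\label{eq:basic}
\|\nabla f(x)-\nabla f(y)-\sigma(x-y)\|\le q\sigma\|x-y\|.
\end{equation}
Throughout, $K\subseteq C$ are compact convex sets with nonempty interior, and $D$ is the diameter of $C$. A \emph{loss class} is a nonempty set $\cL\subseteq\cF$ that is closed under adding linear functions. Unless stated otherwise, $\cL=\cF$.

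\begin{definition}[Local feasibility]
A sequence $\ell_1,\ell_2,\ldots\in\cL$ is \emph{$(K,H,L)$-feasible} if $\|\nabla\ell_t\|\le L$ on $C$ for all $t$, and the sum of any $H$ consecutive losses has its unconstrained minimizer in $K$.
\end{definition}

For $K=C$ this is the sliding-window local feasibility of \cite{Z}. Suppose that $K+\rho B\subseteq C$, and let $F$ be a window average with minimizer $y$. Strong convexity gives
\begin{equation}\label{eq:margin}
\ip{u}{\nabla F(y-\rho u)}\le-\mu\rho\qquad\text{for every unit vector }u.
\end{equation}
So the strong local feasibility condition of \cite{Z} also holds, with margin $\gamma=\mu\rho$.

A \emph{deterministic learner} chooses $x_t\in C$ with full knowledge of $\ell_1,\dots,\ell_{t-1}$ and of all parameters. Define
\[
\Val_H=\sup_{L}\ \inf_{\text{deterministic learners}}\ \sup_{(K,H,L)\text{-feasible sequences}}\ \limsup_{T\to\infty}\frac{\|S_T\|}{T}.
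\]
CGEQ is \emph{achievable} for window length $H$ if, for every $L$, some deterministic learner has $S_T/T\to0$ on all $(K,H,L)$-feasible sequences. Our lower bounds for deterministic learners hold pathwise for any learner whose action the adversary sees, which is the Stackelberg model of \cite{Z}. Our upper bounds use feasibility only on disjoint blocks. Hence every result applies to both blockwise and sliding-window adversaries.

\begin{theorem}[Exact error on the ball]\label{thm:ball}
Let $d\ge2$, $C=B$ and $K=rB$ with $0<r\le1$. For every $H\ge1$,
\[
\Val_H=\Lambda:=\frac{M+\mu}{4}\,\bigl[r^2-r_\kappa^2\bigr]_+ .
\]
More precisely, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For any $\eta>0$, lazy gradient descent $x_t=\Pi_B(-\eta S_{t-1})$ satisfies, on every $(K,H,L)$-feasible sequence,
\[
\frac{\|S_T\|}T\le\Lambda+(L+2M)\sqrt{\frac HT}+\frac{\eta^{-1}+3LH}{T}.
\]
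\item For every $\eps>0$ there is $L=L(\mu,M,r,\eps)$ such that, for all $d\ge2$ and $H\ge1$, every deterministic learner has a $(K,H,L)$-feasible sequence on which
\[
\frac{\|S_T\|}T\ge\Lambda-\eps-\frac{LH}T\qquad\text{for all }T.
\]
\end{enumerate}
\end{theorem}

For example, take $\kappa=16$ and $r=1/2$. Every window is then minimized at distance at least $1/2$ from the boundary. Since $r_\kappa=8/17<1/2$, the error is nevertheless bounded below by a constant that does not depend on $H$.

The constraint alone is responsible. Without it, gradient descent from the origin with step $1/M$ has $\|x_{t+1}\|\le(1-1/\kappa)\|x_t\|+L/M$. It follows that $\|S_T\|=M\|x_{T+1}\|\le\kappa L$ on the same sequences.

The proof also shows that $r\le r_\kappa$ holds exactly when every $F\in\cF$ minimized in $rB$ has inward flow, meaning that $\ip{x}{\nabla F(x)}\ge0$ on $\partial B$. Inward flow is not necessary for CGEQ in general \cite[Proposition 3.5]{Z}. In the present setting, inward flow of the window averages is both necessary and sufficient.

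\section{The Value of CGEQ under Local Feasibility}\label{sec:value}

\subsection{A one-round formula}

Consider a single round in which the adversary announces a direction $u$ and a distribution $\nu$ of comparators. The learner must answer with one action.

\begin{definition}[One-round value]
With $\nu$ ranging over finitely supported distributions on $K$, let
\[
\Gamma=\sup_{\|u\|=1}\ \sup_{\nu}\ \min_{x\in C}\ \sup_{\ell\in\cL}\ \bigl\langle u,\ \nabla\ell(x)-\E_{y\sim\nu}\nabla\ell(y)\bigr\rangle .
\]
\end{definition}

The innermost supremum is finite and $M$-Lipschitz in $x$, so the minimum is attained. We also write
\[
\Delta_H=MD\min_{0<\tau\le1}\Bigl\{\tau+\sqrt{\tfrac{d\ln(3/\tau)}{2H}}\Bigr\},
\]
which tends to zero as $H/d\to\infty$.

\begin{theorem}[Value of the sliding-window game]\label{thm:value}
For every loss class and every $H\ge1$,
\[
[\Gamma]_+\le\Val_H\le[\Gamma+\Delta_H]_+ .
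\]
The lower bound is attained up to any $\eps>0$ with a gradient bound $L$ independent of $H$. If $\Gamma>0$, then CGEQ is not achievable for any $H$. If $\Gamma<0$, then it is achievable for all large $H$.
\end{theorem}

For quadratic losses, the action $x=\E_\nu y$ shows that $\Gamma\le0$. The proof of the upper bound does not use strong convexity. So the error in a quadratic counterexample, such as the one in \cite{Z}, must vanish as $H$ grows.

The formula gives a converse to the reduction of \cite{Z}. Let
\[
\Reg_n=\sup_{\|u\|=1}\ \inf_{\text{deterministic learners}}\ \sup_{\ell_1,\dots,\ell_n\in\cL}\Bigl\{\sum_{t=1}^n\ip{u}{\nabla\ell_t(x_t)}-\min_{y\in K}\sum_{t=1}^n\ip{u}{\nabla\ell_t(y)}\Bigr\}.
\]
No feasibility condition is placed on these losses.

\begin{corollary}[No-regret learning is necessary]\label{cor:regret}
We have $\Reg_n/n\to\Gamma$. If CGEQ is achievable for even one window length, then $\Reg_n\le o(n)$. Conversely, if $\Reg_n\le o(n)$, then CGEQ is achievable for all large $H$ once $K$ is replaced by any convex body in its interior.
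\end{corollary}

The lower bound in Theorem~\ref{thm:value} comes from the next lemma. The adversary only has to make the gradient of each window vanish \emph{on average} over some distribution of points. Linear terms with bounded partial sums then make every window exactly feasible. Such terms do not affect the limit of $S_T/T$, whatever actions are played.

\begin{lemma}[Purification]\label{lem:pure}
Let $K_0$ be convex with $K_0+\rho B\subseteq K$ for some $\rho>0$. Let $y_0\in K_0$ and $G>0$. There is $A=A(\mu,M,D,\rho,G)$ such that, for every $H\ge1$, a deterministic online rule does the following. In round $t$ it receives $f_t\in\cF$ with $\|\nabla f_t\|\le G$ on $C$. If $t\ge H$, it also receives a finitely supported distribution $\nu_t$ on $K_0$ with
\begin{equation}\label{eq:mixed}
\Bigl\|\frac1H\sum_{s=t-H+1}^t\E_{y\sim\nu_t}\nabla f_s(y)\Bigr\|\le\frac{\mu\rho}2 .
\end{equation}
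It then outputs $b_t\in\R^d$, in such a way that:
\begin{enumerate}[label=(\roman*)]
\item the sum of any $H$ consecutive losses $\ell_t=f_t+\ip{b_t}{\cdot}$ is minimized in $K$;
\item $\|b_t\|\le A$ for all $t$, and $\|\sum_{t\le T}b_t\|\le AH$ for all $T$;
\item in round $t$, the rule accesses the functions only by evaluating $\nabla f_s$, for $t-H<s\le t$, at $y_0$ and on line segments from $y_0$ to atoms of $\nu_{t'}$, for $t-H<t'\le t$.
\end{enumerate}
\end{lemma}

Property (iii) limits what the linear terms reveal to the learner. It is needed in Section~\ref{sec:rand}.

\subsection{A geometric characterization}

For the full class $\cF$, the sign of $\Gamma$ can be read off from the shapes of $C$ and $K$.

\begin{theorem}[Cone condition]\label{thm:cone}
Let $\cL=\cF$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item CGEQ is achievable for every window length.
\item CGEQ is achievable for some window length.
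\item $\Gamma\le0$.
\item For every unit vector $u$ there is $x_u\in C$ such that
\[
\ip{u}{y-x_u}\ge\frac{\kappa-1}{\kappa+1}\,\|y-x_u\|\qquad\text{for all }y\in K.
\]
\end{enumerate}
When they hold, a learner that is constant on each block of $H$ rounds attains $\|S_T\|\le L\sqrt{HT}+LH$.
\end{theorem}

Condition (d) says that, for every axis $u$, the set $K$ fits in a circular cone of half-angle $\arccos q$ whose apex lies in $C$. In dimension one it always holds, in agreement with \cite[Proposition 4.2]{Z}. In every higher dimension it forces the inradius of $K$ to be at most $Dr_\kappa\le2D/\sqrt\kappa$. So for $d\ge2$, no choice of $C$ and $K$ makes local feasibility sufficient for all smooth convex losses.

\section{Randomized Learners under Local Feasibility}\label{sec:rand}

We now let the learner randomize, and require the loss sequence to be drawn independently of the learner's coins.

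\subsection{When randomization is sufficient}

Exponential weights on a net is a valid subroutine for the reduction of \cite{Z} in this model. We record the resulting guarantee for comparison with the lower bounds.

\begin{theorem}[CGEQ by exhaustive search]\label{thm:rand}
Suppose that $K+\rho B\subseteq C$ with $\rho>0$. Let $\tau=\mu\rho/(2MD)$ and $H\ge d\ln(3/\tau)/(2\tau^2)$. A randomized learner using at most $(3/\tau)^d$ gradient evaluations per round attains
\[
\E\|S_T\|\le2L\sqrt{HT}+LH
\]
on every $(K,H,L)$-feasible sequence.
\end{theorem}

On the ball, every fixed $r<1$ can thus be handled with windows of length $O(d)$ and $e^{O(d)}$ evaluations per window.

\subsection{When randomization is insufficient}

Beyond the threshold, both resources are necessary. An \emph{oracle learner} obtains information only through calls. In round $t$, before choosing $x_t$, it may ask for $(\ell_s(x),\nabla\ell_s(x))$ for any $s<t$ and $x\in C$. Its computation is unrestricted.

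\begin{theorem}[Window and query lower bounds]\label{thm:query}
Let $C=B$ and $K=rB$ with $r_\kappa<r\le1$, and let $\eps>0$. There are $L,c,d_0>0$, depending only on $(\mu,M,r,\eps)$, with the following property. Let $d\ge d_0$ and $H\ge1$. For each of the two classes below, there is a distribution over $(K,H,L)$-feasible sequences under which every learner in the class has
\begin{equation}\label{eq:randlb}
\frac{\E\|S_T\|}T\ge\Lambda-\eps-\frac{LH}T
\end{equation}
for all $T$. The classes are:
\begin{enumerate}[label=(\alph*)]
\item all randomized learners with full knowledge of past losses, provided that $H\le cd$;
\item all randomized oracle learners that make at most $e^{cd}$ calls in any $H$ consecutive rounds.
\end{enumerate}
\end{theorem}

The difficulty persists when the learner can read the code of each loss. A \emph{program} for $\ell_t$ has length polynomial in $d$ and maps each rational $x\in B$ to the exact pair $(\ell_t(x),\nabla\ell_t(x))$ in polynomial time.

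\begin{theorem}[Computational lower bound]\label{thm:crypto}
Assume that there is an injective one-way function secure against polynomial-size circuits. In the setting of Theorem~\ref{thm:query}, let $\mu$ and $M$ be rational. There is $L=L(\mu,M,r,\eps)$ such that, for all polynomially bounded $H=H(d)$ and $T=T(d)$, there is a polynomial-time samplable distribution over $(K,H,L)$-feasible sequences of $T$ programs with the following property. Every randomized polynomial-time learner that receives the program for $\ell_t$ after round $t$ satisfies \eqref{eq:randlb} for all large $d$.
\end{theorem}

For $r_\kappa<r<1$, lazy gradient descent reaches error $\Lambda$ with one gradient per round. No subexponential number of gradients per window improves on this, although exponentially many reduce the error to zero.

\begin{remark}[Scope]
The gradient bound $L$ in the lower bounds grows as $\eps\to0$, and we do not determine the value for each fixed $L$. The randomized lower bounds are proved for the ball, with evaluations inside $C$. For a general loss class with $\Gamma=0$, Theorem~\ref{thm:value} gives $\Val_H\to0$ but does not decide exact achievability.
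\end{remark}

\appendix
\section{Proofs of main results}\label{app}

Lemma~\ref{lem:pure} is proved last, in Appendix~\ref{app:key}. Its proof uses none of the other results.

\subsection{Preliminaries}

\paragraph{Blackwell's recursion.}
Let $R_*,a,b\ge0$. If nonnegative numbers $R_k$ satisfy $R_0=0$ and
$R_{k+1}\le\max\{R_*,\sqrt{(R_k+a)^2+b^2}\}$, then induction gives
\begin{equation}\label{eq:rec}
R_k\le R_*+ak+b\sqrt k .
\end{equation}
We mostly use this as follows. On the block $(kH,(k+1)H]$, let $u=S_{kH}/\|S_{kH}\|$, or any unit vector if $S_{kH}=0$. Suppose the learner ensures $\ip{u}{S_{(k+1)H}-S_{kH}}\le gH$ on every block, where $g\ge0$. Expand $\|S_{(k+1)H}\|^2$, apply \eqref{eq:rec}, and bound the last incomplete block by $LH$. This gives
\begin{equation}\label{eq:blackwell}
\|S_T\|\le gT+L\sqrt{HT}+LH .
\end{equation}

\paragraph{Exponential weights.}
Let $X\in\{K,C\}$ and $0<\tau\le1$. A volume comparison gives a $\tau D$-net of $X$ with at most $(3/\tau)^d$ points. Each function $\ip{u}{\nabla\ell_t(\cdot)}$ is $M$-Lipschitz, so its range on $X$ has length at most $MD$. By \cite[Theorem 2.2]{CBL}, exponential weights on the net produces distributions $\nu_t$, each determined by the earlier losses, with
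\begin{equation}\label{eq:hedge}
\sum_{t=1}^H\E_{y\sim\nu_t}\ip{u}{\nabla\ell_t(y)}\le\min_{y\in X}\sum_{t=1}^H\ip{u}{\nabla\ell_t(y)}+HMD\Bigl(\tau+\sqrt{\tfrac{d\ln(3/\tau)}{2H}}\Bigr).
\end{equation}

\paragraph{The cone loss.}
For a closed convex set $Q$, the function $\frac12\dist(z,Q)^2$ is convex and has the $1$-Lipschitz gradient $z-\Pi_Qz$. Given a unit vector $u$, write $z_\perp=z-\ip uz u$. For $\theta\in(0,\pi/2)$, define the convex function
\[
\psi_\theta(z)=q\sin\theta\,\|z_\perp\|-(1-q\cos\theta)\ip uz .
\]

\begin{lemma}\label{lem:coneloss}
Let $d\ge2$. For every $x\in\R^d$ there is a single $\ell\in\cF$ such that
\[
\ip{u}{\nabla\ell(x)-\nabla\ell(y)}\ge\sigma\,\psi_\theta(y-x)\qquad\text{for all }y\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\theta/2$ and $Q=\{z:\|z_\perp\|\le\ip uz\tan\alpha\}$. Take $\ell(y)=\Phi(y-x)$, where
\[
\Phi(z)=\tfrac\mu2\|z\|^2+\tfrac{M-\mu}2\dist(z,Q)^2 .
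\]
Then $\ell\in\cF$ and $\nabla\ell(x)=0$. Let $z\ne0$ make an angle $\phi\in[0,\pi]$ with $u$. We claim that
\[
\ip{u}{z-\Pi_Qz}\le-\|z\|\sin\alpha\,\sin(\phi-\alpha).
\]
If $\phi\le\alpha$, the left side is zero and the right side is nonnegative. If $\alpha\le\phi\le\alpha+\pi/2$, then $z$ projects onto a boundary ray of $Q$ and equality holds. If $\phi\ge\alpha+\pi/2$, then $\Pi_Qz=0$. The claim then follows from $\cos\phi=\cos\alpha\cos(\phi-\alpha)-\sin\alpha\sin(\phi-\alpha)$ and $\cos(\phi-\alpha)\le0$.

The right side of the claim equals $\frac12[(1-\cos\theta)\ip uz-\sin\theta\|z_\perp\|]$. Since $\mu=(1-q)\sigma$ and $M-\mu=2q\sigma$, we get $\ip{u}{\nabla\Phi(z)}\le-\sigma\psi_\theta(z)$.
\end{proof}

\paragraph{From one round to all windows.}

\begin{lemma}\label{lem:lift}
Let $\nu$ be finitely supported, let $K_0$ be the convex hull of its support, and suppose $K_0+\rho B\subseteq K$ with $\rho>0$. Let $u$ be a unit vector and $g\in\R$. Suppose that for every $x\in C$ some $\ell\in\cL$ satisfies $\ip{u}{\nabla\ell(x)-\E_\nu\nabla\ell}\ge g$. Then there is $L=L(\mu,M,D,\rho)$ such that, for every $H$, every deterministic learner has a $(K,H,L)$-feasible sequence with $\ip{u}{S_T}\ge gT-LH$ for all $T$.
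\end{lemma}

\begin{proof}
Given $x_t$, let $h_t\in\cL$ be the loss provided by the hypothesis, and put $f_t=h_t-\ip{\E_\nu\nabla h_t}{\cdot}$. Then
\begin{equation}\label{eq:centered}
\E_\nu\nabla f_t=0,\qquad\ip{u}{\nabla f_t(x_t)}\ge g,\qquad\|\nabla f_t\|\le MD\ \text{ on }C.
\end{equation}
Apply Lemma~\ref{lem:pure} with $G=MD$ and $\nu_t=\nu$, and play $\ell_t=f_t+\ip{b_t}{\cdot}\in\cL$. This sequence is $(K,H,G+A)$-feasible, and $\ip{u}{S_T}\ge gT-AH$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

\begin{proof}
(i) Let $F\in\cF$ have its minimizer $y$ in $rB$. Let $\|x\|=1$ and $w=\|x-y\|$. Then $\ip{x}{x-y}=(1-\|y\|^2+w^2)/2$, so \eqref{eq:basic} gives
\begin{equation}\label{eq:inward}
-\ip{x}{\nabla F(x)}\le\sigma\Bigl(qw-\frac{w^2}2+\frac{r^2-1}2\Bigr)\le\frac\sigma2(q^2+r^2-1)\le\Lambda .
\end{equation}
Put $R_k=\|S_{kH}\|$. If $R_k<\eta^{-1}+LH$, then $R_{k+1}\le R_*:=\eta^{-1}+2LH$. Otherwise $x_t=-S_{t-1}/\|S_{t-1}\|$ throughout the next block. Each such $x_t$ is within $2LH/R_k$ of $x=-S_{kH}/R_k$. Applying \eqref{eq:inward} to the block average and using smoothness, we get
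\[
\ip{S_{kH}}{S_{(k+1)H}-S_{kH}}\le\Lambda HR_k+2MLH^2 .
\]
Thus $R_{k+1}^2\le(R_k+\Lambda H)^2+(L+2M)^2H^2$. Now apply \eqref{eq:rec} and add $LH$ for the last incomplete block.

(ii) There is nothing to prove unless $r>r_\kappa$. For $\theta\in(0,\pi/2)$, define
\begin{equation}\label{eq:theta}
r_\theta^2=1+q^2-2q\cos\theta,\qquad\Lambda_\theta=\frac\sigma2(r_\theta^2+q^2-1)=\sigma(q^2-q\cos\theta).
\end{equation}
The range of $r_\theta^2$ is $((1-q)^2,1+q^2)$, which contains $[r_\kappa^2,1]$. So we can fix $\theta$ with
\begin{equation}\label{eq:thetachoice}
r_\kappa<r_\theta<r,\qquad\Lambda_\theta>\Lambda-\eps/3 .
\end{equation}
For orthogonal unit vectors $u$ and $v$, let $\nu^v$ be uniform on the two points
\begin{equation}\label{eq:witness}
(q\cos\theta-1)\,u\pm(q\sin\theta)\,v .
\end{equation}
Both have norm $r_\theta$. Let $x\in B$ and $y\sim\nu^v$. Then $\ip{u}{y-x}\le q\cos\theta$, and the triangle inequality gives $\E\|(y-x)_\perp\|\ge q\sin\theta$. Therefore
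\[
\sigma\,\E\,\psi_\theta(y-x)\ge\sigma\bigl(q^2\sin^2\theta-(1-q\cos\theta)q\cos\theta\bigr)=\Lambda_\theta .
\]
By Lemma~\ref{lem:coneloss}, we may apply Lemma~\ref{lem:lift} with $g=\Lambda_\theta$, $\rho=r-r_\theta$ and $D=2$. The resulting $L$ depends on neither $d$ nor $H$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:value} and Corollary~\ref{cor:regret}}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
For the lower bound, choose $u$ and $\nu$ for which the minimum in the definition of $\Gamma$ exceeds $\Gamma-\eps$. Moving every atom of $\nu$ by at most $\delta$ changes this minimum by at most $M\delta$. So we may assume that the atoms lie in the interior of $K$. Their convex hull is then a compact subset of the interior, and Lemma~\ref{lem:lift} applies with $g=\Gamma-\eps$.

For the upper bound, fix $u$ on each block as in \eqref{eq:blackwell}. Run exponential weights with $X=K$ and the optimal $\tau$. In round $t$, play an $x_t$ that attains the minimum in the definition of $\Gamma$ for the pair $(u,\nu_t)$. Whatever $\ell_t\in\cL$ arrives,
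\[
\ip{u}{\nabla\ell_t(x_t)}\le\Gamma+\E_{\nu_t}\ip{u}{\nabla\ell_t}.
\]
Summing over the block and using \eqref{eq:hedge} gives
\begin{equation}\label{eq:regub}
\sum_t\ip{u}{\nabla\ell_t(x_t)}\le\min_{y\in K}\sum_t\ip{u}{\nabla\ell_t(y)}+H(\Gamma+\Delta_H).
\end{equation}
By local feasibility the minimum is at most zero. Hence \eqref{eq:blackwell} holds with $g=[\Gamma+\Delta_H]_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
The derivation of \eqref{eq:regub} did not use feasibility, so $\Reg_n\le n(\Gamma+\Delta_n)$. The losses $f_t$ of \eqref{eq:centered}, with $g=\Gamma-\eps$, force regret at least $n(\Gamma-\eps)$, because a minimum over $K$ is at most a $\nu$-average. Thus $\Reg_n/n\to\Gamma$. Achievability for one $H$ implies $\Gamma\le0$ by Theorem~\ref{thm:value}.

Conversely, suppose that $\Gamma\le0$ and $K'+\rho B\subseteq K$. Shifting a distribution on $K'$ by $-\rho u$ gives a distribution on $K$. By strong convexity, the shift decreases $\E\ip{u}{\nabla\ell}$ by at least $\mu\rho$ for every $\ell\in\cL$. So the one-round value for $K'$ is at most $-\mu\rho$, and Theorem~\ref{thm:value} applies.
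\end{proof}

\subsection{Proof of Theorem~\ref{thm:cone}}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{thm:value}.

Assume (d), and play $x_u$ throughout a block with direction $u$. If the block average $F$ has minimizer $y\in K$, then \eqref{eq:basic} gives
\[
\ip{u}{\nabla F(x_u)}\le\sigma\bigl(q\|y-x_u\|-\ip{u}{y-x_u}\bigr)\le0 .
\]
So \eqref{eq:blackwell} holds with $g=0$. This proves (a) and the stated bound.

Finally, suppose that (d) fails for some $u$. Then $d\ge2$, since an endpoint of $C$ satisfies (d) on the line. Take $\cos\theta=q$, so that
\[
\psi_\theta(z)=r_\kappa\bigl(q\|z_\perp\|-r_\kappa\ip uz\bigr).
\]
This is nonpositive exactly when $\ip uz\ge q\|z\|$. Hence the open sets $\{x:\psi_\theta(y-x)>0\}$, for $y\in K$, cover $C$. By compactness, some finite $Y\subseteq K$ has $\min_{x\in C}\max_{y\in Y}\psi_\theta(y-x)>0$. Since $\psi_\theta$ is convex, the minimax theorem gives a distribution $\nu$ on $Y$ with $\min_{x\in C}\E_\nu\psi_\theta(y-x)>0$. Lemma~\ref{lem:coneloss} now yields $\Gamma>0$. Thus (c) implies (d).
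\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}

\begin{proof}
On each block, run exponential weights with $X=C$ and draw $x_t\sim\nu_t$. Take the direction of the block from $\bar S_t=\sum_{s\le t}\E_{\nu_s}\nabla\ell_s$ in place of $S_t$. The last term of \eqref{eq:hedge} is at most $2HMD\tau=H\mu\rho$. By \eqref{eq:margin}, the minimum in \eqref{eq:hedge} is at most $-H\mu\rho$. Hence \eqref{eq:blackwell} holds for $\bar S_T$ with $g=0$. The difference $S_T-\bar S_T$ is a martingale whose increments have second moment at most $L^2$. So $\E\|S_T-\bar S_T\|\le L\sqrt T\le L\sqrt{HT}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}\label{app:query}

We use the standard cap bound \cite[Lemma 2.2]{Ball}. If $v$ is uniform on the unit sphere of an $n$-dimensional subspace and $\|x\|\le1$, then
\begin{equation}\label{eq:cap}
\mathbb P\bigl(|\ip vx|>\delta\bigr)\le2e^{-n\delta^2/2}.
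\end{equation}

Let $u$ be the first coordinate vector. Fix $\theta$ as in \eqref{eq:thetachoice}, let $\alpha=\theta/2$, and fix $0<\delta<\min\{q\tan\alpha,\ \eps/(3M)\}$. Put
\[
\Lambda_*=\Lambda_\theta-(M-\mu)\delta\sin\alpha\cos\alpha .
\]
Then $\Lambda_*\ge\Lambda-2\eps/3$ and $|\Lambda_*|\le M$. For a finite set $V$ of unit vectors orthogonal to $u$, define
\begin{align*}
Q_V&=\{z:\ |\ip vz|\le\delta+\ip uz\tan\alpha\ \text{ for all }v\in V\},\\
f_V(x)&=\tfrac\mu2\|x+u\|^2+\tfrac{M-\mu}2\dist(x+u,Q_V)^2+\Lambda_*\ip ux .
\end{align*}
We have $f_V\in\cF$ and $\nabla f_V(-u)=\Lambda_*u$, so $\|\nabla f_V\|\le G:=3M$ on $B$. Say that $x$ \emph{hits} $v$ if $|\ip vx|>\delta$.

\begin{lemma}\label{lem:mask}
Let $x\in B$.
\begin{enumerate}[label=(\roman*)]
\item If $x$ hits no element of $V$, then $\nabla f_V(x)=\mu(x+u)+\Lambda_*u$. In particular, $\ip{u}{\nabla f_V(x)}\ge\Lambda_*$.
\item If $v\in V$ and $x\in\operatorname{span}(u,v)$, then $\nabla f_V(x)=\nabla f_{\{v\}}(x)$. Moreover, $\E_{\nu^v}\nabla f_V=0$ for the distribution $\nu^v$ on the points \eqref{eq:witness}.
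\item If $V$ is orthonormal and $x$ does not hit $v\in V$, then $f_V$ and $f_{V\setminus\{v\}}$ have the same value and gradient at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=x+u$ and note that $\ip uz\ge0$. In case (i), $z\in Q_V$, and the formula follows.

For (ii), replace $v$ by $-v$ if necessary, and write $z=au+wv$ with $a,w\ge0$. Project $z$ onto the halfspace $\{z':\ip{v}{z'}\le\delta+\ip{u}{z'}\tan\alpha\}$, which contains $Q_V$. The result is $a'u+w'v$ with $a'\ge a$ and $0\le w'\le\delta+a'\tan\alpha$. This point satisfies every constraint of $Q_V$, so it equals $\Pi_{Q_V}z$. Hence
\[
\nabla f_V(x)=\mu z+(M-\mu)\bigl[(w-\delta)\cos\alpha-a\sin\alpha\bigr]_+(v\cos\alpha-u\sin\alpha)+\Lambda_*u,
\]
which does not involve the other elements of $V$. At the points \eqref{eq:witness} we have $(a,w)=(q\cos\theta,q\sin\theta)$, and the bracket equals $q\sin\alpha-\delta\cos\alpha>0$. The components along $v$ at the two points cancel. The component along $u$ is
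\[
\mu q\cos\theta-(M-\mu)q\sin^2\alpha+\Lambda_\theta=\sigma(q\cos\theta-q^2)+\Lambda_\theta=0 .
\]

For (iii), let $z'$ be the projection of $z$ onto $Q_{V\setminus\{v\}}$. Then $z-z'$ is a nonnegative combination of the normals $\pm v'-u\tan\alpha$ with $v'\in V\setminus\{v\}$. So $\ip{u}{z'}\ge\ip uz\ge0$ and $\ip{v}{z'}=\ip vx$. It follows that $z'\in Q_V$, and the two projections agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
In both cases we draw random sets $V_t$ and apply Lemma~\ref{lem:pure} to $f_t=f_{V_t}$, with $K_0=r_\theta B$, $y_0=0$ and $\rho=r-r_\theta$. Once \eqref{eq:mixed} is verified, the resulting losses are $(K,H,L)$-feasible with $L=G+A$. It then suffices to show that, for all $t$,
\begin{equation}\label{eq:miss}
\mathbb P(x_t\text{ hits some element of }V_t)\le p_0:=\frac{\eps}{12M}.
\end{equation}
Indeed, Lemma~\ref{lem:mask}(i) then gives $\E\ip{u}{\nabla f_t(x_t)}\ge\Lambda_*-4Mp_0\ge\Lambda-\eps$. Summing over $t$ and using Lemma~\ref{lem:pure}(ii) proves \eqref{eq:randlb}.

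\paragraph{(a) Short windows.}
Fix an integer $J\ge\max\{2,2/(\delta^2p_0)\}$ and take $c\le\delta^4/(64\ln J)$. For $H\le cd$ we have $J^{2H}e^{-(d-1)\delta^4/8}<1$. By \eqref{eq:cap} and a union bound, there are unit vectors $v_\omega\perp u$, indexed by the maps $\omega:\mathbb Z/H\mathbb Z\to[J]$, whose pairwise inner products are at most $\delta^2/2$ in absolute value.

Suppose $x\in B$ hits $k\ge1$ of these vectors. Summing them with suitable signs gives $k\delta<\sqrt{k+k^2\delta^2/2}$. Hence $k<2/\delta^2$.

Draw $j_1,j_2,\dots$ independently and uniformly from $[J]$, and let
\[
V_t=\{v_\omega:\ \omega(t\bmod H)=j_t\}.
\]
The $H$ sets in the window ending at $t$ have a common element $v$. By Lemma~\ref{lem:mask}(ii), $\nu_t=\nu^v$ satisfies \eqref{eq:mixed}. The losses before round $t$ are functions of $j_1,\dots,j_{t-1}$, so $x_t$ is independent of $j_t$. Each vector hit by $x_t$ therefore lies in $V_t$ with probability $1/J$. This proves \eqref{eq:miss}.

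\paragraph{(b) Few calls.}
We use a stream of hidden directions, each of which is retired before the linear terms can disclose it. Fix an integer $m\ge2G/(\mu\rho)$. Choose mutually orthogonal coordinate subspaces $W_0,\dots,W_{2m}$ of $u^\perp$, each of dimension $n=\lfloor(d-1)/(2m+1)\rfloor$. Draw independent uniform unit vectors $v_k\in W_{k\bmod(2m+1)}$ for $k\ge1$. With $k(t)=\lfloor tm/H\rfloor$, set
\[
V_t=\{v_k:\ k(t-1)<k\le k(t)+m\},\qquad\nu_t=\nu^{v_{k(t)}} .
\]
Membership in $V_t$ is understood by index. The indices lie in $(k(t)-m,k(t)+m]$. So $V_t$ is orthonormal and has at most $2m$ elements.

\emph{Feasibility.} Let $t\ge H$ and $t-H<s\le t$. Then $k(s)+m=k(s+H)\ge k(t)$. So $v_{k(t)}\in V_s$ unless $k(s-1)\ge k(t)$. The latter forces $t-s<H/m-1$, and so occurs for fewer than $H/m$ values of $s$. By Lemma~\ref{lem:mask}(ii), the left side of \eqref{eq:mixed} is at most $G/m\le\mu\rho/2$.

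\emph{The linear terms.} We claim that
\begin{equation}\label{eq:leak}
b_1,\dots,b_t\text{ are functions of }v_1,\dots,v_{k(t)} .
\end{equation}
By Lemma~\ref{lem:pure}(iii), each gradient used up to round $t$ has the form $\nabla f_s(x)$, where either $x=0$, or $x\in B\cap\operatorname{span}(u,v_{k(t')})$ with $t'\le t$ and $|s-t'|<H$. The first case is covered by Lemma~\ref{lem:mask}(i). In the second case $|k(s)-k(t')|\le m$, so $k(t')$ is within $2m$ of every index in $V_s$. Thus $v_{k(t')}$ either belongs to $V_s$ or is orthogonal to all of $V_s$, and the indices decide which. By Lemma~\ref{lem:mask}(ii) or (i), respectively, the gradient can be computed from $x$ and $v_{k(t')}$. Induction on the steps of the rule proves \eqref{eq:leak}.

\emph{The hitting probability.} Fix $t$ and $k$ with $v_k\in V_t$, so that $k>k(t-1)$. Condition on the learner's coins and on all $v_j$ with $j\ne k$. By \eqref{eq:leak}, this fixes $b_1,\dots,b_{t-1}$. Run the learner, with its call budget enforced, on the substitute losses
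\[
f_{V_s\setminus\{v_k\}}+\ip{b_s}{\cdot},\qquad s<t .
\]
The calls in this run and its action in round $t$ do not depend on $v_k$.

A substitute differs from the true loss only if $v_k\in V_s$. In that case $k(s+H)\ge k>k(t-1)$, so $s\ge t-H$. Calls to such losses are made in rounds $t-H+1,\dots,t$, and there are at most $e^{cd}$ of them. If none of these calls hits $v_k$, then by Lemma~\ref{lem:mask}(iii) the true run coincides with the substitute run up to and including the choice of $x_t$. By \eqref{eq:cap}, the true action $x_t$ therefore hits $v_k$ with probability at most $2(e^{cd}+1)e^{-n\delta^2/2}$.

Take $c\le\delta^2/(8m+4)$. A union bound over $V_t$ then gives \eqref{eq:miss} for all $d\ge d_0$, where $d_0$ depends only on $(m,\delta,p_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crypto}}

We use the list-decoding algorithm of Guruswami and Sudan \cite{GS}. Given a set $\Omega\subseteq\mathbb F^2$ over a finite field $\mathbb F$ and an integer $k\ge1$, it lists all polynomials of degree at most $k$ whose graph contains more than $\sqrt{k|\Omega|}$ points of $\Omega$. It runs in time polynomial in $|\mathbb F|$ and $|\Omega|$.

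\begin{proof}
We change only the distribution of the vectors $v_k$ in part (b) of the previous proof. Choose $\tan\alpha$ and $\delta$ to be rational, which is possible since the conditions on them are open.

Let $p$ be the largest power of $4$ with $p^2\le n$, and let $\mathbb F$ be the field with $p$ elements. Label $p^2$ coordinates of each $W_i$ by $\mathbb F^2$. For $\omega\in\{0,1\}^{\sqrt p}$, let $h_\omega$ be the polynomial over $\mathbb F$ with coefficient vector $\omega$. Let $v(\omega)$ be $p^{-1/2}$ times the indicator vector of its graph. This is a rational unit vector. Draw $\omega_1,\omega_2,\dots$ independently and uniformly, and let $v_k$ be the copy of $v(\omega_k)$ in $W_{k\bmod(2m+1)}$. The proofs of feasibility and of \eqref{eq:leak} are unchanged.

The rule of Appendix~\ref{app:key} now performs rational operations on numbers of polynomial bit length. Indeed, their denominators divide a product of a fixed power of $Hp$ and an $O(T)$-th power of a fixed integer. So $b_t$ can be computed from $\omega_1,\dots,\omega_{k(t)}$ in polynomial time.

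\emph{Detecting a hit.} Let $\varphi$ be the injective one-way function. We claim that, given $\varphi(\omega)$ and a rational $x\in B$, one can decide in polynomial time whether $x$ hits $v(\omega)$, and recover $\omega$ if it does.

Let $\Omega\subseteq\mathbb F^2$ consist of the labelled coordinates on which $x$ has absolute value at least $\delta/(2\sqrt p)$. Then $|\Omega|\le4p/\delta^2$. If the graph of $h_\omega$ meets $\Omega$ in $a$ points, the Cauchy--Schwarz inequality gives $|\ip{v(\omega)}{x}|\le\delta/2+\sqrt{a/p}$. A hit thus forces $a>\delta^2p/4$, which exceeds $(\sqrt p\,|\Omega|)^{1/2}$ for large $d$. In that case list decoding returns a list containing $h_\omega$. Since $\varphi$ is injective, we can recognize $\omega$ in the list and then test for the hit directly. If $\omega$ is absent from the list, there is no hit.

\emph{The programs.} The program for $\ell_t$ stores $b_t$ and the pairs $(k,\varphi(\omega_k))$ with $v_k\in V_t$. On input $x$, it finds the elements of $V_t$ that $x$ hits. By Lemma~\ref{lem:mask}(iii), it may discard the others. It then projects onto a rational polyhedron with at most $4m$ constraints, by enumerating active sets. This gives the exact value and gradient in polynomial time.

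\emph{The reduction.} Suppose that, for infinitely many $d$, \eqref{eq:miss} fails at some $t\le T$. Then for some $k>k(t-1)$, the action $x_t$ hits $v_k$ with probability more than $p_0/(2m)$. Hardwire $(d,H,T,t,k)$ into the following inverter. Given $\varphi(\omega)$ for a uniform $\omega$, it uses this value as $\varphi(\omega_k)$ and samples the other $\omega_j$ itself. By \eqref{eq:leak}, it can write the programs for $\ell_1,\dots,\ell_{t-1}$ with exactly the right distribution. It runs the learner to obtain $x_t$, and recovers $\omega$ whenever $x_t$ hits $v_k$.

The input length is $\sqrt p=\Theta(d^{1/4})$. So polynomial-size circuits invert $\varphi$ with constant probability on infinitely many lengths, a contradiction. Hence \eqref{eq:miss} holds for all large $d$, and \eqref{eq:randlb} follows.
\end{proof}

\subsection{The key lemma}\label{app:key}

We steer the window minimizer along a path $y_t$ that visits atoms of the distributions $\nu_t$. Making $y_t$ the exact minimizer would prescribe every window sum of the $b_t$. The partial sums of the $b_t$ would then evolve separately on each residue class modulo $H$, and the $b_t$ could grow without bound. We prevent this by discounting the partial sums. The discount displaces the minimizer only slightly, provided the gradients along the path nearly cancel on every residue class. A greedy choice of atoms gives this cancellation while the path rests at an atom. A rotating schedule ensures that no residue class often finds the path in transit.

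\begin{proof}[Proof of Lemma~\ref{lem:pure}]
Put $f_t=0$ for $t\le0$, and let $F_t=\frac1H\sum_{s=t-H+1}^tf_s$ for all $t\in\mathbb Z$. Each $\nabla F_t$ is $M$-Lipschitz, and on $C$ we have
\begin{equation}\label{eq:slow}
\|\nabla F_t\|\le G,\qquad\|\nabla F_t-\nabla F_{t-1}\|\le2G/H .
\end{equation}
Fix an integer $N\ge\max\{3,\ 32G/(\mu\rho)\}$ and set
\[
P=N^2+1,\qquad\lambda=1-(PN)^{-2},\qquad\beta=\lambda^P .
\]
By Bernoulli's inequality, $1-\beta\le1/(PN^2)$ and $\beta^N\ge1/2$.

\paragraph{Step 1: the schedule.}
Assign to each $t\in\mathbb Z$ the \emph{cell} $i(t)=\lfloor tP/H\rfloor$ and the \emph{stage} $j(t)=\lfloor i(t)/N\rfloor$. Stage $j$ consists of the cells $jN,\dots,jN+N-1$. Two times in the same stage differ by less than $NH/P<H/N$. If $H$ is small, some cells and stages contain no integer time, which causes no difficulty.

Call the first and last cell of each stage \emph{transit} cells. We have $i(t-H)=i(t)-P$ and $P\equiv1\pmod N$. Hence at most two of any $N$ consecutive terms of the sequence $t,t-H,t-2H,\dots$ lie in transit cells.

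Call stage $j$ \emph{live} if it contains an integer time and its first such time $t_j$ is at least $H$.

\paragraph{Step 2: choosing the atoms.}
We define a point $y^j\in K_0$ and a vector $\zeta_j$ for each stage, and a vector $e_i$ for each cell. Let
\[
e_i=0\quad(i<0),\qquad e_i=\beta e_{i-P}+\zeta_{\lfloor i/N\rfloor}\quad(i\ge0).
\]
If stage $j$ is not live, put $y^j=y_0$ and $\zeta_j=0$. If it is live, let $z_j=\E_{\nu_{t_j}}\nabla F_{t_j}$. At time $t_j$, choose an atom $y^j$ of $\nu_{t_j}$ for which $\zeta_j:=\nabla F_{t_j}(y^j)-z_j$ satisfies
\begin{equation}\label{eq:greedy}
\Bigl\langle\sum_{i=jN}^{jN+N-1}\lambda^{-2i}e_{i-P},\ \zeta_j\Bigr\rangle\le0 .
\end{equation}
Since $P>N$, the sum is determined by earlier stages. The inner product has mean zero when the atom is drawn from $\nu_{t_j}$, so a suitable atom exists. For all stages, \eqref{eq:greedy} holds and $\|\zeta_j\|\le2G$.

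For a cell $i$ in stage $j$, the identity $\beta^2\lambda^{-2i}=\lambda^{-2(i-P)}$ gives
\[
\lambda^{-2i}\|e_i\|^2-\lambda^{-2(i-P)}\|e_{i-P}\|^2=2\beta\lambda^{-2i}\ip{e_{i-P}}{\zeta_j}+\lambda^{-2i}\|\zeta_j\|^2 .
\]
Sum over $0\le i\le n$, where $n$ is the last cell of a stage. The left side telescopes. By \eqref{eq:greedy}, the cross terms of each stage have a nonpositive sum. Therefore
\[
\sum_{i=n-P+1}^n\lambda^{-2i}\|e_i\|^2\le\frac{4G^2\lambda^{-2n}}{1-\lambda^2}\le4G^2(PN)^2\lambda^{-2n}.
\]
Every cell $i$ of the stage ending at $n$ has $\lambda^{n-i}\ge\beta\ge1/2$. So $\|e_i\|\le4GPN$, and hence
\begin{equation}\label{eq:ebound}
(1-\beta)\|e_i\|\le4G/N\qquad\text{for all }i.
\end{equation}

\paragraph{Step 3: the linear terms.}
For real $\tau$, let
\[
Y(\tau)=y_0+\min\{1,\dist(\tau,N\mathbb Z)\}\,\bigl(y^{\lfloor\tau/N\rfloor}-y_0\bigr).
\]
This path lies in $K_0$. It returns to $y_0$ between stages, so it is continuous and $D$-Lipschitz. Put $y_t=Y(tP/H)$, which equals $y_0$ for $t\le0$. Outside transit cells, $y_t=y^{j(t)}$. Define
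\[
\xi_t=\nabla F_t(y_t),\qquad E_t=\sum_{k\ge0}\beta^k\xi_{t-kH},\qquad b_t=-H(E_t-E_{t-1}).
\]
We have $\xi_t=E_t=0$ for $t\le0$. The vector $b_t$ can be computed in round $t$, and the only gradients used are those allowed in (iii).

By \eqref{eq:slow} and the bound $\|y_t-y_{t-1}\|\le DP/H$, we have $\|\xi_t\|\le G$ and $\|\xi_t-\xi_{t-1}\|\le(2G+MDP)/H$. It follows that
\[
\|b_t\|\le A:=\frac{2G+MDP}{1-\beta},\qquad\Bigl\|\sum_{t=1}^Tb_t\Bigr\|=H\|E_T\|\le\frac{GH}{1-\beta}\le AH .
\]
This proves (ii).

\paragraph{Step 4: feasibility of every window.}
For $t\ge H$, the average of $\ell_{t-H+1},\dots,\ell_t$ has gradient
\[
\xi_t-(E_t-E_{t-H})=(1-\beta)E_{t-H}
\]
at $y_t$. This average is $\mu$-strongly convex. If the displayed gradient has norm at most $\mu\rho$, the minimizer is within $\rho$ of $y_t\in K_0$, and so lies in $K$. It thus suffices to show that $(1-\beta)\|E_t\|\le\mu\rho$ for every $t$.

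Unrolling the recursion for $e_i$ gives
\[
E_t-e_{i(t)}=\sum_{k\ge0}\beta^k\bigl(\xi_{t-kH}-\zeta_{j(t-kH)}\bigr).
\]
We bound the term with $s=t-kH$ and $j=j(s)$ in four cases.
\begin{itemize}
\item If $s\le0$, then $\xi_s=\zeta_j=0$.
\item If $s\ge1$ and $j$ is not live, then $\|\xi_s-\zeta_j\|\le G$. Here $s<2H$, so this occurs for at most two values of $k$.
\item If $j$ is live and $s$ is not in a transit cell, then $\xi_s-\zeta_j=\nabla F_s(y^j)-\nabla F_{t_j}(y^j)+z_j$. By \eqref{eq:slow} and \eqref{eq:mixed}, its norm is at most $2G/N+\mu\rho/2$.
\item If $j$ is live and $s$ is in a transit cell, then $\|\xi_s-\zeta_j\|\le2G+\mu\rho/2$.
\end{itemize}
By Step 1, the weights $(1-\beta)\beta^k$ of the transit terms sum to at most
\[
\frac{2(1-\beta)}{1-\beta^N}=\frac{2}{1+\beta+\dots+\beta^{N-1}}\le\frac4N .
\]
Combining these bounds with \eqref{eq:ebound}, we obtain
\[
(1-\beta)\|E_t\|\le\frac{4G}N+2G(1-\beta)+\Bigl(\frac{2G}N+\frac{\mu\rho}2\Bigr)+\frac{8G}N\le\frac{\mu\rho}2+\frac{16G}N\le\mu\rho .
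\]
This proves (i).
\end{proof}

\end{document}
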